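# Convergence of Confidence Correction in Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Confidence Correcting Algorithm of von Hasseln and Martignon repeatedly applies to a distribution the sequential updating matrix built from that distribution's own local conditional probabilities. We give a short, self-contained proof of their convergence theorem: on any finite graph, with strictly positive selection probabilities and a strictly positive starting distribution, the algorithm converges to a strictly positive Markov network. The difficulty is to keep the iterates away from zero, and we settle it by one extremal argument about sequences of positive vectors. The proof also identifies the limit as the unique Markov network $\rho$ minimizing the relative entropy $D(\mu_0\|\rho)$, where $\mu_0$ is the starting distribution.

KEYWORDS: Markov networks, confidence numbers, sequential updating, relative entropy, persistence.

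## 0 INTRODUCTION

An expert system may be supplied with conditional probabilities that do not come from any joint distribution. Von Hasseln and Martignon [8] proposed to repair such data by running a Gibbs sampler [6] whose transition probabilities are recomputed from the current distribution after every step. Their main result, Theorem 3 of [8], says that this procedure converges to a Markov network.

The argument in [8] rests on a contraction estimate for products of the updating matrices, inequality (14) there, which is stated without proof. Strict positivity of the limit is likewise only asserted. Both follow once the iterates are known to stay away from zero, but this needs an argument, because the matrices depend on the iterates. We know of no complete proof in print.

The same obstacle is called *persistence* in the theory of reaction networks, where it is the core of the global attractor conjecture. Anderson [1], Gopalkrishnan, Miller and Shiu [7], and Feliu [5] overcome it under structural hypotheses, by studying orders of magnitude along a trajectory. Caputo and Sinclair [2] do so for certain nonlinear Ising dynamics. The general solutions, by Craciun [3] and OpenAI [11], construct invariant regions.

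The simplest general method we know, and the closest to ours, is that of [11] (see also [10]). It writes a point as $(h^{q_1},\dots,h^{q_d})$ and builds a finite minimum of affine functions whose active slopes approximate $q$ within a prescribed, possibly discontinuous, tolerance. This takes an induction on the dimension, an inner recursion over types of slopes and their offsets, a compactness argument, and a gluing of local families.

The idea of matching the slope of a linear function to the exponents of a point is due to [11]. Our contribution is the observation that, for a given sequence, a *single* slope matches exactly in the limit, and that one maximal choice finds it. No affine families, offsets, tolerances or gluing are needed. The construction in [11] yields more, namely an invariant polytope, but the present theorem does not require one. The rest of our proof is the classical entropy argument, in the form used by Csiszár [4] for iterated projections.

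Section 1 isolates two linear properties of an updating step. Section 2 states and proves the theorem. Section 3 deduces the ergodicity of the matrix products and shows by an example why positivity needs its own proof.

## 1 Markov networks and their updating

### 1.1 Notation

Let $G$ be a graph on $\Lambda=\{1,\dots,N\}$, let $N_i$ be the set of neighbors of $i$, and let $\Omega=\{0,1\}^\Lambda$. We use two states as in [8]; the proofs are the same for larger finite state sets. The restriction of $\omega\in\Omega$ to $A\subset\Lambda$ is $\omega_A$. For a distribution $\mu$ on $\Omega$, we write $\mu(\omega_A)$ for a marginal probability and $\mu(\omega_i\mid\omega_A)$ for a conditional one. We call $\mu$ **positive** if $\mu(\omega)>0$ for all $\omega$.

Logarithms of vectors and inequalities between vectors are taken entrywise, and $\langle\cdot,\cdot\rangle$ is the standard scalar product.

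**Definition 1** *A Markov network on $G$ is a positive distribution $\mu$ with $\mu(\omega_i\mid\omega_{\Lambda\setminus i})=\mu(\omega_i\mid\omega_{N_i})$ for all $i$ and $\omega$.*

### 1.2 Updating one vertex

Let $\mu$ be positive. Redrawing the state of vertex $i$ from its conditional distribution given its neighbors turns $\mu$ into the positive distribution

$$T_i\mu(\omega)=\mu(\omega_{\Lambda\setminus i})\,\mu(\omega_i\mid\omega_{N_i}). \tag{1}$$

Thus $\mu$ is a Markov network if and only if $T_i\mu=\mu$ for all $i$.

Let $E_i\subset\mathbb R^\Omega$ be the linear space of all functions of the form $f(\omega_{\Lambda\setminus i})+g(\omega_{N_i\cup\{i\}})$.

**Lemma 1** *For every positive distribution $\mu$,*

$$\log T_i\mu\in E_i,\qquad\text{and}\qquad\langle r,T_i\mu\rangle=\langle r,\mu\rangle\quad\text{for all } r\in E_i .$$

PROOF: For the first claim, take logarithms in (1). Summing (1) over $\omega_i$ shows that $T_i\mu$ and $\mu$ have the same marginal on $\Lambda\setminus i$. Summing it over the states outside $N_i\cup\{i\}$ shows that they have the same marginal on $N_i\cup\{i\}$. This gives the second claim. $\square$

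## 2 CONVERGENCE OF THE CONFIDENCE CORRECTING ALGORITHM

Fix selection probabilities $p(i)>0$ with sum one. A complete set of **confidence numbers** gives, for each $i$ and each $\omega_{N_i}$, a probability distribution $\kappa_i(\,\cdot\mid\omega_{N_i})$ for the state of $i$. Its sequential updating matrix is

$$\mathcal S(\omega,\omega')=\sum_{i\,:\ \omega'_{\Lambda\setminus i}=\omega_{\Lambda\setminus i}}p(i)\,\kappa_i(\omega_i'\mid\omega_{N_i}).$$

The algorithm starts from the matrix $\mathcal S_0$ of the given confidence numbers. As in [8], this matrix is taken to be irreducible, which is automatic if the numbers lie strictly between 0 and 1. An irreducible stochastic matrix has a unique invariant distribution, and that distribution is positive [12]. Call it $\mu_0$.

Given $\mu_n$, let $\mathcal S_{n+1}$ be the updating matrix of the numbers $\mu_n(\omega_i\mid\omega_{N_i})$, and put $\mu_{n+1}=\mu_n\mathcal S_{n+1}$. By (1),

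$$\mu_{n+1}=\sum_{i=1}^N p(i)\,T_i\mu_n . \tag{2}$$

For positive distributions we use the entropy $H(\mu)=-\langle\log\mu,\mu\rangle$ and the relative entropy $D(\mu\|\rho)=\langle\log\mu-\log\rho,\mu\rangle$. Recall that $H$ is concave and bounded, and that $D(\mu\|\rho)\ge0$, with equality only if $\mu=\rho$.

**Theorem 1** *Let $\mu_0$ be any positive distribution and let all $p(i)>0$. The sequence (2) converges, in any norm of $\mathbb R^\Omega$, to a Markov network $\pi$ on $G$; in particular, $\pi$ is positive. Moreover, every Markov network $\rho$ on $G$ satisfies*

$$D(\mu_0\|\rho)=D(\mu_0\|\pi)+D(\pi\|\rho). \tag{3}$$

The convergence statement contains Theorem 3 of [8]. Its proof begins with a lemma that makes no reference to the algorithm.

### 2.1 Sequences that approach the boundary

**Lemma 2** *Let $y_0,y_1,\ldots\in(0,1)^d$, let $h_k$ be the smallest entry occurring in $y_0,\dots,y_k$, and suppose that $h_k\to0$. Then there is a nonzero $r\in[0,1]^d$ with the following property. If $z_k$ is the first of $y_0,\dots,y_k$ at which $\langle r,\cdot\rangle$ is smallest, then*

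$$\frac{\log z_k}{\log h_k}\longrightarrow r\quad\text{along a subsequence.}$$

PROOF: Write $r\wedge t$ for the vector with entries $\min(r_j,t)$, and put

$$m_k(r)=\min_{n\le k}\langle r,y_n\rangle,\qquad g_k(r,t)=m_k(r)-m_k(r\wedge t).$$

The function $m_k$ is concave, and nondecreasing in each coordinate. Hence $g_k(r,t)$ is nonincreasing in $t$. It vanishes for $t\ge\max_j r_j$. Call $r\in[0,1]^d$ **admissible** if, for every $\varepsilon>0$, there are infinitely many $k$ such that

$$g_k(r,t)\le h_k^{\,t-\varepsilon}\qquad\text{for all }t\in[0,1]. \tag{4}$$

We rank vectors by sorting their entries increasingly and comparing the sorted lists lexicographically (the leximin order of fair division). We show that there is an admissible vector of highest rank, and that it has the required property.

*Step 1: two properties of admissible vectors.*

(a) *If $r$ is admissible and $u\ge0$, then $r\wedge u$ is admissible.* Indeed, $g_k(r\wedge u,t)$ is at most $g_k(r,t)$ for $t<u$, and is zero for $t\ge u$.

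(b) *If $b=\max_j r_j\in(0,1]$ and $r\wedge u$ is admissible for all $0\le u<b$, then $r$ is admissible.* Let $0<\varepsilon<b/2$ and $u=b-\varepsilon$. For $t\in[0,b]$ put $s=\max(t-2\varepsilon,0)$. Then $s+\varepsilon\le u$, so

$$\varepsilon r+(1-\varepsilon)(r\wedge s)\le r\wedge u .$$

Concavity and monotonicity of $m_k$ give $\varepsilon\, g_k(r,s)\le g_k(r\wedge u,s)$. So for infinitely many $k$, and all $t\in[0,b]$ at once,

$$g_k(r,t)\le g_k(r,s)\le\varepsilon^{-1}h_k^{\,s-\varepsilon}\le h_k^{\,t-4\varepsilon}.$$

The last inequality holds as soon as $h_k^\varepsilon\le\varepsilon$. This proves (b).

*Step 2: the choice of $r$.* Fix a numbering of the coordinates. The zero vector is admissible. Starting from $a_0=0$, let $a_l$ be the largest $b\in[a_{l-1},1]$ for which $(a_1,\dots,a_{l-1},b,\dots,b)$ is admissible. The value $b=a_{l-1}$ qualifies, and the supremum is attained by (a) and (b).

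If an admissible $v$ with $v_1\le\dots\le v_d$ begins with $a_1,\dots,a_{l-1}$, then $v_l\le a_l$, because $v\wedge v_l$ is admissible. Thus $(a_1,\dots,a_d)$ has highest rank among the nondecreasing admissible vectors. The best of the $d!$ numberings therefore gives an admissible vector $r$ of highest rank overall.

Some unit vector $e_j$ satisfies $m_k(e_j)=h_k$ for infinitely many $k$. For these $k$ we have $g_k(e_j,t)=(1-t)h_k$, so $e_j$ is admissible. Hence $r\ne0$.

*Step 3: the limit equals $r$.* Pass to a subsequence along which (4) holds with $\varepsilon=\varepsilon_k\to0$. The vectors $\log z_k/\log h_k$ lie in $[0,1]^d$, so we may also assume that they converge to some $q\in[0,1]^d$. This means that $z_k(j)=h_k^{\,q_j+o(1)}$ for each $j$.

For $0\le t<r_j$ we have

$$(r_j-t)\,z_k(j)\le\langle r-r\wedge t,\,z_k\rangle\le g_k(r,t)\le h_k^{\,t-o(1)},$$

so $q_j\ge t$. Therefore $q_j\ge r_j$.

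Suppose that $q_j>r_j$. Raise the $j$-th entry of $r$ to $q_j$ and cut off all entries at that level:

$$v=\bigl(r+(q_j-r_j)e_j\bigr)\wedge q_j .$$

Then $v\le r+e_j$, and $v\wedge t\ge r\wedge t$ for $t\le q_j$. Hence, uniformly in $t\in[0,q_j]$,

$$g_k(v,t)\le\langle r+e_j,z_k\rangle-m_k(r\wedge t)=z_k(j)+g_k(r,t)\le h_k^{\,t-o(1)} .$$

For $t\ge q_j$ we have $g_k(v,t)=0$, so $v$ is admissible. But the entries of $v$ that are at most $r_j$ are exactly those of $r$, with one copy of $r_j$ removed. So $v$ has higher rank than $r$, a contradiction. Thus $q=r$. $\square$

### 2.2 Proof of Theorem 1

*The iterates stay away from zero.* Let $y_0,y_1,\dots$ be the list

$$\mu_0,\quad T_1\mu_0,\dots,T_N\mu_0,\quad T_1\mu_1,\dots,T_N\mu_1,\quad\dots$$

of vectors in $(0,1)^\Omega$. By (2), each $\mu_n$ is a convex combination of terms that precede all of $T_1\mu_n,\dots,T_N\mu_n$.

Suppose that $\inf_{n,\omega}\mu_n(\omega)=0$. Then $h_k\to0$, and Lemma 2 provides $r\neq0$ and a subsequence with $\log z_k/\log h_k\to r$. Since $\log\mu_0/\log h_k\to0$, only finitely many of these $z_k$ equal $\mu_0$. Along a further subsequence, $z_k$ is therefore a term $T_i\mu_{n(k)}$ with one fixed $i$.

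By Lemma 1, $\log z_k/\log h_k$ lies in the closed subspace $E_i$. Hence $r\in E_i$, and Lemma 1 gives

$$\langle r,z_k\rangle=\langle r,\mu_{n(k)}\rangle .$$

However, $\mu_{n(k)}$ is a convex combination of terms preceding $z_k$. At each of them $\langle r,\cdot\rangle$ is strictly larger than at $z_k$, because $z_k$ is the first minimizer. This contradiction shows that

$$c:=\inf_{n,\omega}\mu_n(\omega)>0. \tag{5}$$

*Cluster points are Markov networks.* Lemma 1 with $r=\log T_i\mu$ gives $H(T_i\mu)=H(\mu)+D(\mu\|T_i\mu)$. By (2) and concavity,

$$H(\mu_{n+1})\ge H(\mu_n)+\sum_{i=1}^N p(i)\,D(\mu_n\|T_i\mu_n).$$

So $H(\mu_n)$ increases to a finite limit, and $D(\mu_n\|T_i\mu_n)\to0$ for every $i$. Let $\pi$ be a cluster point of $(\mu_n)$. It is positive by (5). By continuity, $H(\mu_n)\to H(\pi)$ and $D(\pi\|T_i\pi)=0$ for all $i$. Thus $\pi$ is a Markov network.

*The sequence converges.* If $\rho$ is a Markov network, then $\log\rho=\log T_i\rho\in E_i$ for all $i$. By Lemma 1 and (2), $\langle\log\rho,\mu_n\rangle$ does not depend on $n$, so it equals $\langle\log\rho,\pi\rangle$. Consequently

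$$D(\mu_n\|\rho)=H(\pi)-H(\mu_n)+D(\pi\|\rho). \tag{6}$$

Taking $\rho=\pi$ gives $D(\mu_n\|\pi)=H(\pi)-H(\mu_n)\to0$. Hence $\pi$ is the only cluster point, and $\mu_n\to\pi$. Taking $n=0$ in (6) now gives (3). $\square$

## 3 Matrix Products and Boundary Distributions

The strong ergodicity claimed in [8] alongside the theorem follows from (5).

**Proposition 1** *Under the hypotheses of Theorem 1, $\mathcal S_n$ converges to the updating matrix of $\pi$, and $\nu\mathcal S_1\cdots\mathcal S_n\to\pi$ for every distribution $\nu$.*

PROOF: The first claim holds by continuity. For the second, put $\gamma=c\min_i p(i)$. Every conditional probability of $\mu_n$ is at least $c$, and any configuration can be reached from any other by updating the vertices $1,\dots,N$ in turn. So all entries of $\mathcal S_{n+1}\cdots\mathcal S_{n+N}$ are at least $\gamma^N$. Such a stochastic matrix multiplies the $\ell^1$ distance between two distributions by at most $1-\gamma^N$. Therefore

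$$\|\nu\mathcal S_1\cdots\mathcal S_n-\mu_n\|_1\le2(1-\gamma^N)^{\lfloor n/N\rfloor}\longrightarrow0. \qquad\square$$

Each clique of $G$ is contained in $\Lambda\setminus i$ or in $N_i\cup\{i\}$, so by Lemma 1 the algorithm preserves all clique marginals. One might hope that this, together with the growth of entropy, already excludes a limit with zeros. The following example shows that it does not. Boundary distributions of this kind are studied systematically in [9].

Take a cycle on the vertices $1,\dots,6$ and attach vertex 7 to vertex 1. Let $\alpha,\beta,\xi$ be independent fair bits, and let $\nu$ be the law of

$$(\alpha,\ \beta,\ \alpha+\beta,\ \alpha,\ \beta,\ \alpha+\beta,\ \xi)\pmod 2 .$$

Each state on the cycle is the sum of the two adjacent states on the cycle, and the state of vertex 7 is independent of the others. So $\nu$ has all the conditional independences of Definition 1, although it is not positive. Its edge marginals are uniform and its entropy is $\log8$.

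Replacing $\xi$ by $\beta$ keeps the edge marginals and lowers the entropy to $\log4$. A small admixture of the uniform distribution then gives a positive starting distribution with the same clique marginals as $\nu$ and smaller entropy. The two constraints thus allow $\nu$ as a limit, and it is (5) that rules it out.

## 4 Conclusions

For positive starting distributions and positive selection probabilities, convergence of the sequential algorithm follows from the two properties in Lemma 1, the extremal argument of Lemma 2, and the concavity of entropy. The proof uses neither coefficients of ergodicity, nor the Hammersley–Clifford theorem, nor any result on reaction networks.

By (3), the limit is the unique Markov network $\rho$ minimizing $D(\mu_0\|\rho)$. In this sense it is the network closest to the start, as conjectured in Section 4 of [8]. For a given $\mu_0$, it does not depend on the selection probabilities.

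The argument gives no explicit value for the constant in (5). We make no claim about the parallel variant that [8] discusses after its Theorem 3.
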